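# Minimax Rates for Sparse PCA with a General Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating a leading eigenvector that lies in an $\ell_q$ ball, $q\in[0,1]$, from sub-Gaussian data. The known minimax rates involve only the dimension $p$ and the two largest eigenvalues. We prove non-asymptotic lower and upper bounds that use the whole spectrum and leave the other eigenvectors unrestricted. The rate is the sum of a heteroscedastic thresholding risk and a second-order term. The bounds match for every spectrum and every $p$ under a sample size condition that does not involve $p$, and also for two broad families of spectra. For example, suppose that the eigenvector is $R$-sparse and that one eigenvalue lies at relative distance $g$ from the largest, above a separated bulk. The sample complexity is then $g^{-2}+g^{-1}R\log p$, where earlier bounds require $g^{-2}R\log p$. Constrained PCA does not attain the optimal rate in this example.

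## 1 Introduction

Principal components analysis (PCA) becomes unreliable when the number of variables $p$ is large compared with the sample size $n$. Sparsity of the leading eigenvector is the usual assumption under which it can be repaired. Vu and Lei [23] bounded the minimax error over an $\ell_q$ ball of radius $R$. Later work [6, 24] established that the squared error in the sparse regime has order

$$R\Big(\frac{\sigma^2\log p}{n}\Big)^{1-q/2},\qquad \sigma^2=\frac{\lambda_1\lambda_2}{(\lambda_1-\lambda_2)^2},\tag{1}$$

where $\lambda_1>\lambda_2$ are the two largest population eigenvalues. This rate is sharp when $\lambda_2=\dots=\lambda_p$. It can be far too large when the eigenvalues decay, or when only a few are close to $\lambda_1$. In this paper we replace (1) by bounds that depend on all of the eigenvalues.

### 1.1 Eigenvector Estimation

Let $X_1,\dots,X_n\in\mathbb R^p$ be i.i.d. with covariance matrix $\Sigma$ and leading eigenvector $\theta$. For Gaussian data and fixed $p$, the error of PCA along the $j$th eigenvector has asymptotic variance $\lambda_1\lambda_j/[n(\lambda_1-\lambda_j)^2]$. The rate (1) assigns the largest of these variances to every direction. Improving on it is difficult because the variances belong to the eigenbasis, whereas sparsity refers to the coordinate basis. When $p\gg n$, the eigenbasis cannot be estimated.

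### 1.2 Sparsity Constraints

With the convention $0^0=0$, put

$$\mathbb B_q(R)=\Big\{x\in\mathbb R^p:\sum_l|x_l|^q\le R\Big\},\qquad \Theta=\{u\in\mathbb B_q(R):\|u\|=1\}.$$

Throughout, $\|\cdot\|$ is the Euclidean norm, $q\in[0,1]$ and $R\ge2$. Only $\theta$ is assumed to be sparse.

### 1.3 Minimax Framework and High-Dimensional Scaling

**Parameter space.** Fix a spectral profile $\lambda_1>\lambda_2\ge\dots\ge\lambda_p>0$, and rescale so that $\lambda_1=1$. The class $\mathcal M$ consists of the distributions that satisfy Assumption 2.1 below and

$$\lambda_1(\Sigma)=1,\qquad \lambda_j(\Sigma)\le\lambda_j\quad(j\ge2),\qquad\theta\in\Theta .$$

The covariance model of [23] corresponds to the flat profile $\lambda_2=\dots=\lambda_p$.

**Loss function.** We measure error by the distance between projections. The minimax risk over estimators with values in the unit sphere is

$$\mathcal R=\inf_{\hat\theta}\sup_{\mathcal M}\mathbb E\|\hat\theta\hat\theta^T-\theta\theta^T\|_F^2 .$$

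**Scaling.** Our bounds hold for finite $n$ and $p$. Their constants do not depend on $n,p,q,R$ or the profile.

### 1.4 Constrained and Corrected Estimators

Constrained PCA is the estimator

$$\hat u\in\arg\max_{u\in\Theta}u^TSu .\tag{2}$$

To remove the unknown mean, we take $S$ to be the second moment matrix of the differences $(X_{2i}-X_{2i-1})/\sqrt2$.

When a second eigenvalue is close to the first, (2) can move along the second eigenvector at little cost. It can thereby free some coordinates and use them to fit noise. We use (2) only to obtain a set of candidates. We then learn a matrix that inverts the curvature of the PCA criterion on differences of candidates, and we use that matrix to choose among them.

### 1.5 Related Work

The upper bounds in [23] do not match the lower bound in their dependence on the eigenvalues or, for $0<q<1$, on $R$. Vu and Lei [24] obtained (1) under regularity conditions and left open the transition between the sparse and dense regimes. Cai, Ma and Wu [6] found optimal rates for Gaussian spiked models; see also [2, 5]. In those models the spiked eigenvectors are structured and the remaining eigenvalues are equal. Recent algorithms for general covariance matrices [15] are also analyzed in terms of $p$ and one gap.

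Without sparsity, Wahl [25] proved minimax lower bounds for an arbitrary spectrum. Jirak and Wahl [14] developed perturbation bounds based on the relative rank, whose main part is $\sum_{j\ge2}\lambda_j/(\lambda_1-\lambda_j)$. Our second-order term involves a sparse analogue of that sum. Our first-order term is a heteroscedastic form of the thresholding risk of Donoho and Johnstone [10]. Sparse detection under heteroscedastic noise is studied in [8].

The second-order lower bound is related to the $s\log p/n$ obstruction that Cai and Guo [4] found for inference in $s$-sparse regression. Correction by an approximate inverse is familiar from debiasing [13]. Janková and van de Geer [12] apply it to sparse PCA under sparsity conditions on the inverse Hessian. We avoid such conditions by using Blackwell's approachability principle [3] with an exponential potential, in the manner of [7, 22].

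Section 2 states the results and Section 3 gives the main proofs. Section 4 discusses what remains open. The auxiliary proofs are in the Appendix.

## 2 Main Results

For $1\le j\le p-1$, define the gaps and noise levels

$$g_j=1-\lambda_{j+1},\qquad a_j=\frac{\lambda_{j+1}}{ng_j^2},\qquad g=g_1 .$$

For nonnegative weights $\gamma=(\gamma_j)$, let

$$\Phi(\gamma)=\inf_{\nu>0}\Big\{R\nu+\sum_{j:\gamma_j>0}\gamma_ja_j\exp\Big(-\frac{(\nu/\gamma_j)^{2/(2-q)}}{a_j}\Big)\Big\}.$$

Our rates are expressed through

$$\Psi=\Phi(1,\dots,1),\qquad \Delta=\Phi(g_1/g,\dots,g_{p-1}/g).$$

These are explicit under hard sparsity. For a positive nonincreasing sequence $b_1,\dots,b_{p-1}$, write

$$V_k(b)=\sum_{j\le k}b_j+k\max_{m>k}b_m\log(em/k).$$

Indices stop at $p-1$, and an empty maximum is zero. If $q=0$ and $R$ is an integer, Lemma 3.1 gives

$$\Psi\asymp\frac1nV_R\Big(\frac{\lambda_{j+1}}{g_j^2}\Big),\qquad \Delta\asymp\frac1{ng}V_R\Big(\frac{\lambda_{j+1}}{g_j}\Big).\tag{3}$$

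We use the same distributional assumption as [23]. Recall that $\|Y\|_{\psi_\alpha}=\inf\{c>0:\mathbb E\exp(|Y/c|^\alpha)\le2\}$.

**Assumption 2.1.** We have $X_i=\mu+\Sigma^{1/2}Z_i$, where the $Z_i$ are i.i.d. with mean zero and identity covariance, and $\|\langle Z_i,x\rangle\|_{\psi_2}\le K\|x\|$ for all $x$.

We fix $K\ge2$, so Gaussian distributions are included. The positive constants $c,C,C_1,\dots$ depend only on $K$ unless stated otherwise.

Call $(k,m,\rho)$ *admissible* if $1\le k<m\le p-1$ are integers and

$$0<\rho\le1,\qquad k^{1-q/2}\rho^q\le R-2,\qquad\rho^2\le ka_m\log(1+m/k^2).$$

Let $\Delta_-$ be the supremum of $(g_m/g)\rho^2$ over admissible triples, or zero if there are none.

**Theorem 2.1 (Lower bound).** *There is an absolute constant $c>0$ such that*

$$\mathcal R\ge c\min\{1,\ \Psi+\Delta_-^2\}.$$

*The bound already holds over the centered Gaussian distributions in $\mathcal M$.*

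The second term arises because $\theta$ and the second eigenvector may share a small sparse component that cannot be detected. Their orthogonality then leaves the visible part of $\theta$ uncertain by a rotation.

**Theorem 2.2 (Upper bound).** *For every profile and all $n,p,q,R$,*

$$\mathcal R\le C\min\{1,\ \Psi+\Delta^2\}+Ce^{-cn}.$$

*Constrained PCA has risk at most $C\min\{1,\Delta\}+Ce^{-cn}$ over $\mathcal M$.*

Some exponential term is necessary. Indeed, if $X_i=(\xi_i-1)\theta$ with random signs $\xi_i$, then all observations vanish with probability $2^{-n}$. Since $\Psi\ge\lambda_2/(2n)$ by Lemma 3.1, the term can be dropped when $\lambda_2\ge e^{-cn/2}$.

**Corollary 2.3 (Minimax rates).** *Let $n,R\ge3$, $\lambda_2\ge e^{-cn/2}$ and $L\ge1$. The following hold with constants depending only on $K$ and $L$.*

1. *If $g_{p-1}\le Lg$, then $\mathcal R\asymp\min\{1,\Psi\}$, and constrained PCA attains this rate.*
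2. *If $R(\log n/n)^{1-q/2}\le Lg^2$, then for every $p$ and every profile,*
$$\mathcal R\asymp\min\{1,\ \Psi+\Delta^2\}.$$
3. *Suppose that at most $L$ of $\lambda_2,\dots,\lambda_p$ differ from $\lambda_p$. Put $\epsilon^2=R(a_{p-1}\log p)^{1-q/2}$. If $\epsilon\le1$ and $R(a_{p-1}\log p)^{-q/2}\le p^{1/3}$, then*
$$\mathcal R\asymp\min\big\{1,\ a_1+\epsilon^2+(g_{p-1}/g)^2\epsilon^4\big\}.$$

Part 1 covers the flat profile in the sparse, dense and transition regimes. It also covers every profile with $\lambda_2$ bounded away from one. For instance, take $q=0$, $R<p$ and $\lambda_j=j^{-\alpha}$ with fixed $\alpha\in(0,1)$. Then (3) gives the rate $\min\{1,R^{1-\alpha}/n\}$, whereas (1) gives $R\log p/n$.

To see the second-order term, take

$$q=0,\quad \lambda_2=1-g\ge\tfrac12,\quad\lambda_3=\dots=\lambda_p=\tfrac12,\quad 3\le R\le p^{1/3},\quad \ell:=R\log p\le n/2,\tag{4}$$

with $R$ an integer. The rate (1) is $\ell/(ng^2)$, while part 3 gives

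$$\mathcal R\asymp\min\Big\{1,\ \frac1{ng^2}+\frac{\ell}{n}+\Big(\frac{\ell}{ng}\Big)^2\Big\}.$$

**Proposition 2.4.** *In the setting (4), suppose that $p$, $g\ell$ and $ng/\ell$ exceed a sufficiently large constant. Then the worst-case risk of constrained PCA is at least $c\,\ell/(ng)$.*

For example, let $g=\ell^{-1/2}$ and $n\asymp\ell^{7/4}$ with $\ell\to\infty$. The bound (1) is then vacuous, and constrained PCA has risk of order $\ell^{-1/4}$. The minimax risk has order $\ell^{-1/2}$, although $\Psi\asymp\ell^{-3/4}$.

## 3 Proofs of Main Results

Write $\|x\|_B^2=x^TBx$ and $f_t(v)=ve^{-t^2/v}$, with $f_t(0)=0$. The function $f_t$ is increasing and convex on $[0,\infty)$, and

$$\Psi=\inf_{t>0}\Big\{Rt^{2-q}+\sum_jf_t(a_j)\Big\}.$$

The standard results (T1)–(T6) used below are stated in Appendix A.1.

**Lemma 3.1.**

1. *The function $\Phi$ is nondecreasing and positively homogeneous, and $\Phi(\gamma\vee\gamma')\le\Phi(\gamma)+\Phi(\gamma')$. Dividing $n$ by $b\ge1$ multiplies $\Phi$ by at most $b$.*
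2. *If $1\le k\le m\le p-1$, $k^{1-q/2}\rho^q\le R$ and $\rho^2\le ka_m\log(em/k)$, then $\Psi\ge\rho^2/2$. This applies to every admissible triple. It also gives $\Psi\ge\min\{1,a_1\}/2$.*
3. *If $b$ is nonincreasing and $kt^2\ge2V_k(b)$, then $\sum_jf_t(b_j)\le kt^2$. Moreover, (3) holds.*

In particular, $\Psi\le\Delta\le(g_{p-1}/g)\Psi$, and

$$\frac1{ng^2}\le2a_1\le4\Psi\qquad\text{if } g\le\tfrac12\text{ and }\Psi\le\tfrac14 .\tag{5}$$

### 3.1 Proof of the Lower Bound (Theorem 2.1)

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. For orthogonal $U$, let $\mathbb P_U=N(0,U\Lambda U^T)^{\otimes n}$.

**Lemma 3.2.** *If $U^TU'$ fixes $e_l$ for all $l>m+1$, then $\mathrm{KL}(\mathbb P_U,\mathbb P_{U'})\le\|U-U'\|_F^2/(2a_m)$.*

#### 3.1.1 The first-order term

Put $\epsilon^2=\min\{1,\Psi\}/3$, and define $t<1$ by $Rt^{2-q}=\epsilon^2$. Let $k=\lfloor Rt^{-q}/2\rfloor\ge1$ and $r^2=kt^2$. Then $\epsilon^2/4\le r^2\le\epsilon^2/2$.

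A unit vector belongs to $\Theta$ if its last $p-1$ coordinates form a $k$-sparse vector of norm at most $r$, because $1+kt^q\le R$. Also $V_k(a)\ge r^2/2$, since otherwise Lemma 3.1(3) would give $\Psi\le\epsilon^2+r^2<\Psi$. We show that $\mathcal R\ge cr^2$.

**Case 1: $\sum_{j\le k}a_j\ge r^2/52$.** For $j\le k'=\min\{k,p-1\}$, set

$$\phi_j^2=\frac{a_jr^2}{416\sum_{i\le k}a_i}\le\frac{a_j}8 .$$

Let $O_j(\phi)$ be the rotation by $\phi$ in the plane of $e_1$ and $e_{j+1}$. For signs $\varepsilon_j$, let

$$U_\varepsilon=O_{k'}(\varepsilon_{k'}\phi_{k'})\cdots O_1(\varepsilon_1\phi_1).$$

The leading eigenvector $\theta=U_\varepsilon e_1$ lies in $\Theta$. The $(1,j+1)$ entry of $\theta\theta^T$ is $\varepsilon_j\beta_j$, where

$$\beta_j=\sin\phi_j\prod_{i<j}\cos\phi_i\prod_{i\le k'}\cos\phi_i\ge\phi_j/2 .$$

Suppose that $\varepsilon$ and $\varepsilon'$ differ only at $j$. The factors with index above $j$ cancel in $U_\varepsilon^TU_{\varepsilon'}$, so Lemma 3.2 applies with $m=j$. The divergence is at most $4\phi_j^2/a_j\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Now (T1) gives $\mathcal R\ge c\sum_j\phi_j^2\ge c'r^2$.

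**Case 2: $\sum_{j\le k}a_j<r^2/52$.** Some $m>k$ satisfies $ka_m\log(em/k)\ge r^2/4$. Since $ka_m<r^2/52$, we have $\log(m/k)\ge12$. The packing set $\Omega\subset\{0,1\}^m$ of (T2) therefore satisfies

$$\log|\Omega|\ge\max\{4\log2,\ r^2/(20a_m)\}.$$

Place $\omega\in\Omega$ on coordinates $2,\dots,m+1$. Let $U_\omega$ be the plane rotation that turns $e_1$ toward $\omega/\sqrt k$ by the angle $\phi=r/20$. By Lemma 3.2, the pairwise divergences are at most $4\phi^2/a_m\le\frac14\log|\Omega|$. The first rows of the leading projections are at least $\phi/2$ apart. Fano's inequality (T2) gives $\mathcal R\ge cr^2$.

#### 3.1.2 The second-order term

Fix an admissible $(k,m,\rho)$, and write $G=g_m$ and $\lambda=1-G$. We must show that $\mathcal R\ge c\min\{1,(G\rho^2/g)^2\}$. If $G<4g$, then $(G\rho^2/g)^2\le16\rho^2\le32\Psi$, and the first-order bound suffices.

Assume that $G\ge4g$, and set

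$$\varrho^2=\min\{\rho^2/400,\ 4g/G\},\qquad\varphi=G\varrho^2/(4g)\le1 .$$

Let $\varepsilon=\pm1$, and let $b\in\mathbb R^{m-1}$ equal $k^{-1/2}$ on a set of $k$ coordinates and zero elsewhere. On $(x,y)\in\mathbb R^2\times\mathbb R^{m-1}$, define the quadratic form

$$Q(x,y)=4g(x_2-\varepsilon\varphi x_1)^2+\frac G\lambda\|y-\varrho(x_1+\varepsilon x_2)b\|^2 .$$

Take the centered Gaussian law with precision matrix $I+Q$, and set the other $p-m-1$ coordinates to zero.

**Membership in $\mathcal M$.** The kernel of $Q$ is spanned by $(1,\varepsilon\varphi,\varrho(1+\varphi)b)$. Its normalization $\theta$ satisfies

$$\sum_l|\theta_l|^q\le2+k^{1-q/2}(2\varrho)^q\le R .$$

On the span of $e_1,e_2,b$, we have $Q=4g\,v_1v_1^T+(G/\lambda)v_2v_2^T$, where $v_1=(-\varepsilon\varphi,1,0)$ and $v_2=(-\varrho,-\varepsilon\varrho,1)$. These vectors have norm at least one and $|\langle v_1,v_2\rangle|\le\varrho$, so their Gram matrix dominates $I/2$. Thus the two nonzero eigenvalues are at least $2g\ge g/(1-g)$, and the larger is at least $G/\lambda$. The remaining eigenvalues of $Q$ equal $G/\lambda$.

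The covariance therefore has leading eigenpair $(1,\theta)$ and second eigenvalue at most $\lambda_2$. Its other $m-1$ nonzero eigenvalues are at most $\lambda_{m+1}$, as required.

**Indistinguishability.** Completing the square gives

$$\begin{aligned}\|x\|^2+\|y\|^2+Q(x,y)={}&\|x\|^2+4g(x_2-\varepsilon\varphi x_1)^2+G\varrho^2(x_1+\varepsilon x_2)^2\\&+\lambda^{-1}\|y-G\varrho(x_1+\varepsilon x_2)b\|^2 .\end{aligned}$$

The $x_1x_2$ terms on the first line cancel by the choice of $\varphi$. Hence $x$ has a diagonal covariance, bounded by $I$, that does not depend on $(\varepsilon,b)$. Given $x$, the vector $y$ has law $N(G\varrho(x_1+\varepsilon x_2)b,\lambda I)$.

Let $\mathbb P_\varepsilon$ be the law of the sample when the support of $b$ is uniformly random. Let $\mathbb P_0$ be the law with the same $x$-marginal and independent $y\sim N(0,\lambda I)$. Put

$$\tau^2=\frac{G^2\varrho^2}\lambda\sum_{i=1}^n(x_{i1}+\varepsilon x_{i2})^2 .$$

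Since $\mathbb E\tau^2\le2\varrho^2/a_m$, we have $\tau^2\le0.1\,k\log(1+m/k^2)$ with probability at least $0.95$.

Condition on such values of the $x_i$. We use the usual second moment calculation for sparse mixtures [1]. Let $H$ be the overlap of two independent supports. Its moment generating function is bounded by the binomial one [11], so

$$1+\chi^2=\mathbb Ee^{\tau^2H/k}\le\Big(1+\frac{k}{m-1}(e^{\tau^2/k}-1)\Big)^k\le\exp\Big(\frac{0.1m}{m-1}\Big)\le e^{0.2}.$$

It follows that $\mathrm{TV}(\mathbb P_\varepsilon,\mathbb P_0)\le0.05+\frac12\sqrt{e^{0.2}-1}<0.3$. Hence $\mathrm{TV}(\mathbb P_+,\mathbb P_-)<0.6$.

The $(1,2)$ entry of $\theta\theta^T$ is $\varepsilon\beta$, where $\beta\ge\varphi/3$ does not depend on $b$. By (T1), $\mathcal R\ge c\varphi^2$. Since $\varphi=\min\{1,G\rho^2/(1600g)\}$, the proof is complete. ∎

### 3.2 Proof of the Upper Bound (Theorem 2.2)

Taking paired differences changes $K$ and $n$ by constant factors. By Lemma 3.1(1), we may therefore assume that $\mu=0$ and $S=n^{-1}\sum_iX_iX_i^T$. Put

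$$A=I-\Sigma,\qquad\mathcal E=g\Delta,\qquad F(x)=\|x\|_S-\|x\|_\Sigma .$$

With $\zeta\sim N(0,\Sigma/n)$, define

$$w(T)=\mathbb E\sup_{x\in T}|\langle\zeta,x\rangle|,\qquad r(T)=w(T)+\sup_{x\in T}\|x\|_\Sigma .$$

The first lemma follows from [18]. Its second part is a product process bound of the type proved in [20].

**Lemma 3.3.** *For fixed $x_0$ and fixed bounded sets $T,T'$,*

$$\Big\|\sup_{h\in T}|F(x_0+h)-F(x_0)|\Big\|_{\psi_2}\le Cw(T).$$

*Also, with probability at least $0.99$,*

$$\sup_{x\in T,\,y\in T'}|x^T(S-\Sigma)y|\le C\big(r(T)w(T')+r(T')w(T)\big).$$

The next two lemmas bound Gaussian widths for an arbitrary orientation of the eigenvectors.

**Lemma 3.4.** *Let $\xi\sim N(0,\Gamma)$, $t>0$ and $v\ge Rt^{2-q}+\operatorname{tr}f_t(\Gamma)$.*

1. *If $L\ge1$ and every $x\in T$ satisfies $t\|x\|_1\le Lv$ and $\|x\|^2\le Lv$, then $\mathbb E\sup_T|\langle\xi,x\rangle|\le3Lv$.*
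2. *If $\rho^2\ge v$, then $\mathbb E\sup\{|\langle\xi,x\rangle|:x\in\mathbb B_q(4R),\|x\|\le\rho\}\le15\rho\sqrt v$.*

Define the local set

$$H_\delta=\{u-\theta:u\in\Theta,\ \langle u,\theta\rangle\ge0,\ u^TAu\le\delta\}.$$

Since $u^TAu\ge g(1-\langle u,\theta\rangle^2)$, every $h\in H_\delta$ satisfies

$$|\langle h,\theta\rangle|=\|h\|^2/2\le\min\{1,\delta/g\}.\tag{6}$$

**Lemma 3.5.** *If $\Psi\le1/4$ and $\delta\ge\mathcal E$, then*

$$w(H_\delta)\le C\sqrt{\delta\mathcal E}+2\delta n^{-1/2}\mathbf 1\{g>1/2\}.$$

#### 3.2.1 Constrained PCA

The loss is at most $2$, so we may assume that $\Psi\le1/4$. For $\delta\ge\mathcal E$, Lemmas 3.3 and 3.5 give

$$\mathbb P\Big(\sup_{h\in H_\delta}|F(\theta+h)-F(\theta)|>\frac\delta8\Big)\le2e^{-c\delta/\mathcal E}+2e^{-cn}\mathbf 1\{g>1/2\}.\tag{7}$$

The function $F$ is even. For unit vectors $u$,

$$\|u\|_S-\|\theta\|_S\le-\tfrac12u^TAu+F(u)-F(\theta).\tag{8}$$

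Thus $\hat u^TA\hat u\in(\delta/2,\delta]$ implies the event in (7). Summing over $\delta=2^i\mathcal E\le2$ gives

$$\mathbb E\,\hat u^TA\hat u\le C\mathcal E+Ce^{-cn}\mathbf 1\{g>1/2\}.$$

The loss is at most $2\hat u^TA\hat u/g$, which proves the claim about constrained PCA. If $g>1/2$, then $\Delta\le2\Psi$, and the whole theorem follows.

From now on, $g\le1/2$. In the next three steps we assume that $\Delta\le c_0$ for a small constant $c_0\le1/4$. We use three independent samples of size $n$ to construct an estimator with

$$\mathbb P\big(\|\hat\theta\hat\theta^T-\theta\theta^T\|_F^2\le C(\Psi+\Delta^2)\big)\ge0.95 .\tag{9}$$

#### 3.2.2 The candidates

Let $S_1$ and $\hat u$ be computed from the first sample. Take $\delta=C_1\mathcal E$ with $C_1$ large. Applying (7) at the levels $2^i\delta$ shows that, with probability at least $0.99$,

$$|F(u)-F(\theta)|\le\tfrac14\max\{u^TAu,\delta\}\quad\text{for all }u\in\Theta.\tag{10}$$

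Define

$$\hat\Theta=\{u\in\Theta:\|u\|_{S_1}\ge\|\hat u\|_{S_1}-\delta,\ \langle u,\hat u\rangle\ge\tfrac12\},$$

$$T=\{u/\langle u,\hat u\rangle:u\in\hat\Theta\},\qquad D=T-T .$$

Then $0\in D\subset\hat u^\perp\cap\mathbb B_q(4R)$.

Assume (10), and choose the sign of $\theta$ so that $\langle\theta,\hat u\rangle\ge0$. By (8), every $u\in\hat\Theta$ has $u^TAu\le4\delta$, and $\|\hat u\|_{S_1}\le\|\theta\|_{S_1}+\delta/4$. By (6), $\|\hat u-\theta\|\le\sqrt{8C_1\Delta}\le1/4$ when $c_0$ is small. Each $u\in\hat\Theta$ is then within $5/4<\sqrt2$ of $\theta$. Consequently,

$$\theta\in\hat\Theta\subset\theta+H_{4\delta},\qquad z_*:=\theta/\langle\theta,\hat u\rangle\in T .$$

For $u\in\hat\Theta$ we have $1\le1/\langle u,\hat u\rangle\le\min\{2,1+\|u-\hat u\|^2\}$. Hence $T\subset\theta+T^\circ$, where

$$T^\circ=\{\alpha h+\alpha'\theta:h\in H_{4\delta},\ |\alpha|\le2,\ |\alpha'|\le32\delta/g\}.$$

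This set is symmetric and nonrandom. By Lemma 3.5 and (5), $w(T^\circ)\le C\delta$. Therefore

$$w(D)\le C\delta,\qquad w(T)\le n^{-1/2}+C\delta,\qquad r(T)\le C.\tag{11}$$

Put $[x]=\|x\|_{S_1}+C_2\delta$, which is symmetric and subadditive. Apply Lemma 3.3 to the sum of four copies of $T^\circ$, with $x_0=0$. For large $C_2$, outside a further event of probability $0.01$,

$$\|x\|_\Sigma\le[x]\le\|x\|_\Sigma+2C_2\delta\quad\text{for all }x\in D-D.\tag{12}$$

We condition on a first sample that satisfies (10) and (12).

Let $i_*=\lfloor\log_2n\rfloor$. Choose sets $\{0\}=D_0\subset\dots\subset D_{i_*}\subset D$ with $|D_i|\le2^{2^i}$ that minimize the left side of (13) to within a factor of two. This choice uses only the data. By (T4), (11) and (12),

$$\sup_{d\in D}\sum_{i=0}^{i_*}2^{i/2}\min_{x\in D_i}[d-x]\le C\sqrt n\,\delta.\tag{13}$$

#### 3.2.3 The correction matrix

Let $P=I-\hat u\hat u^T$, $B_*=P\Sigma P$ and $N(B)=B(I-B)^{-1}$. Fix $t$ with $Rt^{2-q}+\sum_jf_t(a_j)\le2\Psi$. Let $\mathcal B$ be the set of symmetric matrices $B$ such that

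$$0\preceq B\preceq(1-g/2)I,\qquad\operatorname{tr}f_t(N(B)^2/n)\le18\Psi,\qquad\|x\|_B\le[x]\quad(x\in D-D).$$

This set contains zero, is compact, and is convex by (T6).

It also contains $B_*$. The first condition follows from $\Sigma\preceq\lambda_2I+g\theta\theta^T$ and $\|P\theta\|\le1/4$. For the second, the largest eigenvalue contributes at most $4/(ng^2)\le16\Psi$. The others contribute at most $\sum_jf_t(a_j)$, because $\lambda_{j+1}(B_*)\le\lambda_{j+1}$. The third condition is (12).

Let $\mathcal N$ be the convex hull of $\{N(B):B\in\mathcal B\}$. Since $N(B)\preceq2B/g$, every $N\in\mathcal N$ and $x\in D-D$ satisfy

$$0\preceq N\preceq\frac2gI,\qquad\operatorname{tr}f_t(N^2/n)\le18\Psi,\qquad\|x\|_N^2\le\frac2g[x]^2,\qquad\|Nx\|\le\frac2g[x].\tag{14}$$

The error of $I+N$ as an inverse of $I-B$ is

$$J(N,B)=I-(I+N)(I-B)=(I+N)B-N .$$

It is affine in each argument, and $J(N(B),B)=0$.

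Let $Y_s=PX_s$, where $X_1,\dots,X_n$ now denote the second sample. Then $\mathbb EY_sY_s^T=B_*$. For $x,y\in D-D$ and $N\in\mathcal N$,

$$x^TJ(N,Y_sY_s^T)y=\langle X_s,x+PNx\rangle\langle X_s,y\rangle-x^TNy .$$

By (12) and (14), the two factors have $\psi_2$ norms at most $3K[x]/g$ and $K[y]$. Also $|x^TNy|\le2[x][y]/g$. Thus

$$\|x^TJ(N,Y_sY_s^T)y\|_{\psi_1}\le C_3[x][y]/g.\tag{15}$$

Consider all triples $\alpha=(i,x,y)$ with $1\le i\le i_*$ and $x,y\in D_i-D_i$. Set

$$\xi_\alpha(N,B)=\frac{g\,x^TJ(N,B)y}{C_3[x][y]},\qquad\eta_\alpha=\sqrt{2^i/n},\qquad\pi_\alpha=2^{-5\cdot2^i}.$$

Then $\eta_\alpha\le1$ and $\sum_\alpha\pi_\alpha\le1$. Start with $W_{0,\alpha}=\pi_\alpha$. Before observing $Y_s$, choose $N_s\in\mathcal N$ such that

$$\max_{B\in\mathcal B}\sum_\alpha W_{s-1,\alpha}\,e^{-\eta_\alpha^2}\eta_\alpha\,\xi_\alpha(N_s,B)\le0.\tag{16}$$

The sum is affine in each of $N_s$ and $B$, and it vanishes when $N_s=N(B)$. Such a choice therefore exists by von Neumann's minimax theorem. We take the one of least Frobenius norm. Then update

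$$W_{s,\alpha}=W_{s-1,\alpha}\exp\big(\eta_\alpha\xi_\alpha(N_s,Y_sY_s^T)-\eta_\alpha^2\big).$$

Finally, put $\bar N=n^{-1}\sum_sN_s\in\mathcal N$ and $\bar J=J(\bar N,B_*)$.

If $\mathbb Ee^{|\xi|}\le2$ and $|\eta|\le1$, the exponential series gives $\mathbb Ee^{\eta\xi}\le1+\eta\mathbb E\xi+\eta^2$. Combined with (15) and with (16) at $B=B_*$, this shows that $\sum_\alpha W_{s,\alpha}$ is a supermartingale. The same inequality shows that

$$W'_{s,\alpha}=\pi_\alpha\exp\Big(\eta_\alpha\sum_{l\le s}\big\{\xi_\alpha(N_l,B_*)-\xi_\alpha(N_l,Y_lY_l^T)\big\}-s\eta_\alpha^2\Big)$$

is a supermartingale. By Markov's inequality, with probability at least $0.98$, both $\sum_\alpha W_{n,\alpha}$ and $\sum_\alpha W'_{n,\alpha}$ are at most $100$. On that event, for every $\alpha$,

$$\pi_\alpha^2\exp\big(n\eta_\alpha\xi_\alpha(\bar N,B_*)-2n\eta_\alpha^2\big)=W_{n,\alpha}W'_{n,\alpha}\le10^4 .$$

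Since $x$ may be replaced by $-x$, it follows that

$$|x^T\bar Jy|\le\frac{C2^{i/2}}{g\sqrt n}[x][y]\qquad(x,y\in D_i-D_i).\tag{17}$$

For $d\in D$, let $d_i$ minimize $[d-x]$ over $D_i$. Then $d_0=0$, $[d_i]\le2[d]$ and $[d_i-d_{i-1}]\le2[d-d_{i-1}]$. By (13), $[d-d_{i_*}]\le C\delta$. Write

$$\begin{aligned}d^T\bar Jd={}&\sum_{i=1}^{i_*}\big\{(d_i-d_{i-1})^T\bar Jd_i+d_{i-1}^T\bar J(d_i-d_{i-1})\big\}\\&+(d-d_{i_*})^T\bar Jd+d_{i_*}^T\bar J(d-d_{i_*}).\end{aligned}$$

Bound the sum by (17) and (13). For the last two terms, use $|x^TJ(N,B_*)y|\le C_3[x][y]/g$, which holds for all $N\in\mathcal N$ by (15). We obtain

$$|d^T\bar Jd|\le C\delta[d]/g\le C\Delta(\|d\|+\Delta)\quad\text{for all }d\in D.\tag{18}$$

#### 3.2.4 Selecting a candidate

Condition also on a second sample for which (18) holds. Let $M=(I+\bar N)P$, and let $S_3$ come from the third sample. We use a min-max comparison, a device also found in [16]:

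$$\hat z\in\arg\min_{z\in T}\max_{z'\in T}\Big\{(z-z')^TM(I-S_3)z-\tfrac14\|z-z'\|^2\Big\},\qquad\hat\theta=\frac{\hat z}{\|\hat z\|}.\tag{19}$$

Set $\rho^2=C_4(\Psi+\Delta^2)$ and $T'=\{M^Td:d\in\mathbb B_q(4R),\|d\|\le\rho\}$. We have $M\zeta=P\zeta+\bar NP\zeta$. The first summand has covariance $B_*/n$, and

$$\operatorname{tr}f_t(B_*/n)\le1/n+2\Psi\le3\Psi .$$

The second has covariance at most $\bar N^2/n$, which is controlled by (14). Apply Lemma 3.4(2) to each summand with $v=20\Psi$. This gives $w(T')\le C\rho\sqrt\Psi$, and hence $r(T')\le C\rho/g$.

By Lemma 3.3, (11) and (5), with probability at least $0.99$,

$$\sup_{x\in T',\,z\in T}|x^T(S_3-\Sigma)z|\le C\rho\Big(\sqrt\Psi+\frac1{g\sqrt n}+\frac\delta g\Big)\le\frac{\rho^2}4,$$

provided that $C_4$ is large. Shrinking a vector keeps it in $\mathbb B_q(4R)$, so

$$|d^TM(S_3-\Sigma)z|\le\tfrac14\max\{\rho^2,\|d\|^2\}\qquad(d\in D,\ z\in T).\tag{20}$$

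Since $(I-\Sigma)z_*=0$, the maximum in (19) is at most $\rho^2/4$ at $z=z_*$. The same is then true at $z=\hat z$. Take $z'=z_*$ and $d=\hat z-z_*$. Because $Pd=d$,

$$d^TM(I-\Sigma)\hat z=d^T(I+\bar N)(I-B_*)d=\|d\|^2-d^T\bar Jd .$$

Using (18) and (20), we find

$$\tfrac12\|d\|^2\le\tfrac12\rho^2+C\Delta(\|d\|+\Delta).$$

Thus $\|d\|^2\le C(\Psi+\Delta^2)$. The loss of $\hat\theta$ is at most $2\|d\|^2/\|z_*\|^2\le2\|d\|^2$. The excluded events have total probability at most $0.05$, which proves (9).

#### 3.2.5 The bound in expectation

We intersect confidence sets, following an idea used in [9]. Return to a single sample of size $n$, and put $\epsilon^2=\Psi+\Delta^2$. We may assume that $\Psi\le1/4$, so $\epsilon^2\ge1/n$ by (5).

For each integer $1\le b\le n$, form $b$ disjoint blocks of size $\lfloor n/b\rfloor$. Split each block in three and apply the construction above. By Lemma 3.1(1), each block estimate has Frobenius error at most $C_5b\epsilon$ with probability at least $0.95$. If a block is too small to split, or its value of $\Delta$ exceeds $c_0$, then $b\epsilon\ge c$. Any estimate has the stated accuracy in that case.

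Let $\mathcal A_b$ be the set of rank-one projections within $C_5b\epsilon$ of more than half of the block estimates. For $b>n$, let it contain all rank-one projections. Its diameter is at most $2C_5b\epsilon$. By Hoeffding's inequality, it contains $\theta\theta^T$ with probability at least $1-e^{-0.4b}$.

Output a point of $\bigcap_{b'\ge b}\mathcal A_{b'}$ for the least $b$ that makes this intersection nonempty. Let $b_0$ be the least $b$ for which the intersection contains $\theta\theta^T$. The output and $\theta\theta^T$ both lie in $\mathcal A_{b_0}$, so the error is at most $2C_5b_0\epsilon$. Since $\mathbb P(b_0>b)\le Ce^{-0.4b}$, the risk is at most $C\epsilon^2$. ∎

## 4 Conclusion and Further Extensions

The minimax risk of sparse PCA depends on the whole spectrum. In the regimes of Corollary 2.3 it has order $\min\{1,\Psi+\Delta^2\}$, and either term can dominate. The second term arises from uncertainty about the other eigenvectors, and it is negligible for a flat profile.

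Our bounds do not match for all parameter values. The remaining cases combine a small gap, a sample size below that of Corollary 2.3(2), and a relatively dense eigenvector. There the detection factor $\log(1+m/k^2)$ can be much smaller than the estimation factor $\log(em/k)$, and we do not claim that $\Delta^2$ is sharp. The estimator (19) also uses $q$, $R$, $K$ and the profile, and it is not computationally efficient. We leave adaptation, efficient computation and principal subspaces open.

## References

[1] Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 2002.

[2] A. Birnbaum, I. M. Johnstone, B. Nadler and D. Paul. Minimax bounds for sparse PCA with noisy high-dimensional data. *Ann. Statist.*, 2013.

[3] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

[4] T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.*, 2017.

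[5] T. T. Cai, H. Li and R. Ma. Optimal structured principal subspace estimation: metric entropy and minimax rates. arXiv:2002.07624.

[6] T. T. Cai, Z. Ma and Y. Wu. Sparse PCA: optimal rates and adaptive estimation. *Ann. Statist.*, 2013.

[7] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[8] J. Chhor, R. Mukherjee and S. Sen. Sparse signal detection in heteroscedastic Gaussian sequence models: sharp minimax rates. arXiv:2211.08580.

[9] L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 2016.

[10] D. L. Donoho and I. M. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields*, 1994.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

[12] J. Janková and S. van de Geer. De-biased sparse PCA: inference and testing for eigenstructure of large covariance matrices. arXiv:1801.10567.

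[13] A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.*, 2014.

[14] M. Jirak and M. Wahl. Relative perturbation bounds with applications to empirical covariance operators. *Adv. Math.*, 2023.

[15] S. Kumar, P. Sarkar, K. Tian and P. Zhang. Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607.

[16] G. Lecué and M. Lerasle. Robust machine learning by median-of-means: theory and practice. *Ann. Statist.*, 2020.

[17] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[18] C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. arXiv:1603.00897.

[19] P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.

[20] S. Mendelson. Upper bounds on product and multiplier empirical processes. *Stochastic Process. Appl.*, 2016.

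[21] M. Talagrand. *The Generic Chaining*. Springer, 2005.

[22] V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

[23] V. Q. Vu and J. Lei. Minimax rates of estimation for sparse PCA in high dimensions. *AISTATS*, 2012.

[24] V. Q. Vu and J. Lei. Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.*, 2013.

[25] M. Wahl. Lower bounds for invariant statistical models with applications to principal component analysis. arXiv:2005.06869.

[26] B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*. Springer, 1997.

## A Appendix

### A.1 Additional Technical Tools

**(T1) Assouad's lemma [26].** Let $\mathbb P_\varepsilon$, $\varepsilon\in\{\pm1\}^k$, be mixtures of sample laws in $\mathcal M$. Suppose that $k$ fixed entries of $\theta\theta^T$ equal $\varepsilon_1\beta_1,\dots,\varepsilon_k\beta_k$ under $\mathbb P_\varepsilon$. If changing one sign moves the law by at most $\tau$ in total variation, then $\mathcal R\ge\frac12(1-\tau)\sum_j\beta_j^2$.

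**(T2) Packing and Fano's inequality [19, Lemma 4.10; 26, Lemma 3].** If $m\ge4k$, there is a set $\Omega\subset\{0,1\}^m$ of vectors of weight $k$, with Hamming distances above $k/2$ and $\log|\Omega|\ge0.233\,k\log(m/k)$. If $N$ parameters are $\alpha$-separated and their laws have pairwise divergences at most $\beta$, every estimator has maximal expected error at least $\frac\alpha2(1-(\beta+\log2)/\log N)$.

**(T3) Matrix deviation [18, Theorems 1.3 and 4.1].** Let $\mathbf Z$ have rows $Z_1,\dots,Z_n$, and put $f(x)=\|\mathbf Zx\|-\sqrt n\|x\|$. Let $G$ be a standard Gaussian vector. For bounded $T$ and $s\ge0$, with probability at least $1-2e^{-s^2}$,

$$\sup_{x,y\in T}|f(x)-f(y)|\le CK^2\big(\mathbb E\sup_{x\in T}\langle G,x\rangle+s\operatorname{diam}T\big).$$

**(T4) Majorizing measures [21, Theorem 2.1.1].** If $D$ is bounded and contains zero, there are sets $\{0\}=D_0\subset D_1\subset\dots\subset D$ with $|D_i|\le2^{2^i}$ and

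$$\sup_{d\in D}\sum_{i\ge0}2^{i/2}\min_{x\in D_i}\|d-x\|_\Sigma\le C\sqrt n\,w(D).$$

The nested form follows from the usual one by shifting the index, taking unions and adding zero.

**(T5) Contraction [17, Theorem 4.12].** Suppose that $Z$ has independent symmetric coordinates, and that $\varphi$ is 1-Lipschitz with $\varphi(0)=0$. Then

$$\mathbb E\sup_{x\in T}\Big|\sum_lZ_l\varphi(x_l)\Big|\le2\,\mathbb E\sup_{x\in T}|\langle Z,x\rangle|.$$

This is the Rademacher inequality applied conditionally on the $|Z_l|$.

**(T6) Trace functions.** If $f$ is convex on an interval, then $\Gamma\mapsto\operatorname{tr}f(\Gamma)$ is convex on symmetric matrices with spectrum in that interval, and $\sum_lf(\Gamma_{ll})\le\operatorname{tr}f(\Gamma)$. If $f$ is increasing, the trace is increasing in the semidefinite order.

**Proof of Lemma 3.1.** Each term of the sum in $\Phi$ increases with $\gamma_j$ and decreases with $\nu$. This gives monotonicity. Taking the larger of two values of $\nu$ gives the bound for $\gamma\vee\gamma'$. Homogeneity follows by rescaling $\nu$. If every $a_j$ is multiplied by $b$, replacing $\nu$ by $b^{1-q/2}\nu$ leaves the exponents unchanged. This proves part 1.

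For $a>0$, the inequality $e^x\ge1+x$ gives

$$kt^2+mf_t(a)\ge ka\log(em/k).\tag{21}$$

In part 2, fix $t>0$. If $kt^2\ge\rho^2/2$, then $Rt^{2-q}\ge\rho^q(kt^2)^{1-q/2}\ge\rho^2/2$. Otherwise, (21) gives $\sum_jf_t(a_j)\ge mf_t(a_m)\ge\rho^2/2$. Admissible triples qualify because $1+m/k^2\le em/k$. The last assertion uses $k=m=1$.

In part 3, the first $k$ terms sum to at most $kt^2/2$. For $m>k$, we have $t^2\ge2b_m\log(em/k)$, so $f_t(b_m)\le\frac12t^2(k/m)^2$. These terms also sum to at most $kt^2/2$.

Finally, let $q=0$ and $b_j=\gamma_ja_j$, which is nonincreasing for both choices of weights. Then $\Phi(\gamma)=\inf_t\{Rt^2+\sum_jf_t(b_j)\}\le4V_R(b)$. The inequality $f_t(b_j)\ge b_j-t^2$ and (21) give $\Phi(\gamma)\ge V_R(b)/2$. ∎

### A.2 Proofs for Theorem 2.1

**Proof of Lemma 3.2.** Let $V=U^TU'$. The rows and columns of $(V_{il}^2)$ sum to one. Hence the sum of the two divergences between $\mathbb P_U$ and $\mathbb P_{U'}$ is

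$$\frac n2\sum_{i,l}V_{il}^2\Big(\frac{\lambda_i}{\lambda_l}+\frac{\lambda_l}{\lambda_i}-2\Big).$$

Only pairs $i\ne l$ with $i,l\le m+1$ contribute. For these, the bracket is at most $1/(na_m)$. Finally, $\sum_{i\ne l}V_{il}^2\le\|V-I\|_F^2=\|U-U'\|_F^2$. ∎

### A.3 Proofs for Theorem 2.2

**Proof of Lemma 3.3.** Apply (T3) to $\Sigma^{1/2}(x_0+(T\cup\{0\}))$. The first claim follows because $\sup_T\|h\|_\Sigma\le\sqrt{\pi n/2}\,w(T)$.

The second claim is immediate if $r(T)r(T')=0$. Otherwise, rescale so that $r(T)=r(T')=1$. With probability at least $0.99$, we have $|F|\le C(w(T)+w(T'))$ on $(T+T')\cup(T-T')$. Now use polarization and

$$|v^T(S-\Sigma)v|\le|F(v)|\big(2\|v\|_\Sigma+|F(v)|\big).$$

∎

**Proof of Lemma 3.4.** For a standard normal $G$ and $x\ge0$, we have $\mathbb E(|G|-x)_+^2\le e^{-x^2/2}$. By (T6),

$$\sum_l\mathbb E(|\xi_l|-\sqrt2t)_+^2\le\sum_lf_t(\Gamma_{ll})\le v .$$

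Part 1 now follows from

$$|\langle\xi,x\rangle|\le\sqrt2t\|x\|_1+\|x\|\Big(\sum_l(|\xi_l|-\sqrt2t)_+^2\Big)^{1/2}.$$

For part 2, shrink the set by the factor $\sqrt v/\rho$. Since $t|x_l|\le x_l^2+t^{2-q}|x_l|^q$, part 1 applies with $L=5$. ∎

**Proof of Lemma 3.5.** First let $g>1/2$. By (6), the component of $\zeta$ along $\theta$ contributes at most $2\delta/\sqrt n$. The covariance of the other component has eigenvalues at most $\lambda_{j+1}/n\le a_j$. Apply Lemma 3.4(2) with $v=2\Psi\le4\mathcal E$ and $\rho^2=4\delta$.

Now let $g\le1/2$. Put

$$\tilde A=A+g\theta\theta^T,\qquad H=\{h\in\mathbb B_q(2R):\|h\|_{\tilde A}^2\le\mathcal E\}.$$

By (6), $H_\delta\subset\sqrt{2\delta/\mathcal E}\,H$. It suffices to prove that $w(H)\le C\mathcal E$.

Let $\beta=(1-q)/(2-q)\le1/2$. Since $\mathcal E=\Phi(g_1,\dots,g_{p-1})$, some $t>0$ satisfies

$$Rt^{2-q}+\sum_j\frac{\lambda_{j+1}}{ng_j}\exp\Big(-\frac{nt^2g_j^{2\beta}}{\lambda_{j+1}}\Big)\le2\mathcal E.\tag{22}$$

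*Step 1: thresholded spectral projections.* Let $s_\tau(y)=\operatorname{sign}(y)(|y|-\tau)_+$. For real $x,y$ and $\tau>0$,

$$\begin{aligned}|x-s_\tau(y)|&\le|x-y|+\min\{|x|,\tau\},\\ |x-s_\tau(y)|&\le3\tau^{1-q}|x|^q+6(x-y)^2/\tau.\end{aligned}\tag{23}$$

The first inequality holds because $s_\tau$ is 1-Lipschitz. It implies the second when $|x-y|\ge\tau/2$. If $|x-y|<\tau/2$, then either $|x|\le\tau/2$ and $s_\tau(y)=0$, or $|x|>\tau/2$. In both cases the left side is at most $3\min\{|x|,\tau\}\le3\tau^{1-q}|x|^q$.

Put $t_i=2^{-i-\beta}t$ for $i\ge0$. Put $G_0=1/2$, and for $i\ge1$ put $G_i=2^{-1-i/\beta}$, interpreted as zero when $q=1$. Let $\Pi_i$ project onto the eigenvectors of $\tilde A$ with eigenvalue at most $G_i$.

If $G_i>0$, then $t_i=tG_i^\beta$. In that case set $\tau_i=t_i/G_i$ and $y_i=s_{\tau_i}(\Pi_ih)$, applied coordinatewise. If $G_i=0$, set $y_i=0$. Since $t_i\tau_i^{1-q}=t^{2-q}$, (23) gives

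$$t_i|(h-y_i)_l|\le3t^{2-q}|h_l|^q+6G_i(h-\Pi_ih)_l^2.\tag{24}$$

This also holds when $G_i=0$, because then $q=1$. Moreover, $\sum_{i:G_i<x}G_i\le2x$ for every $x>0$, so

$$\sum_iG_i\|h-\Pi_ih\|^2\le2\|h\|_{\tilde A}^2\le2\mathcal E\qquad(h\in H).\tag{25}$$

*Step 2: the residual $h-y_0$.* By (24) and (25), $t\|h-y_0\|_1\le C\mathcal E$. By (23) and $\tau_0^{2-q}=2t^{2-q}$, we also have $\|h-y_0\|^2\le C\mathcal E$. Further, (22) and (5) give

$$Rt^{2-q}+\operatorname{tr}f_t(\Sigma/n)\le2\mathcal E+1/n\le4\mathcal E .$$

Lemma 3.4(1) yields $\mathbb E\sup_H|\langle\zeta,h-y_0\rangle|\le C\mathcal E$.

*Step 3: the vector $y_0$.* Since $\Sigma\preceq I$, Jensen's inequality allows us to replace $\zeta$ by $Z\sim N(0,I/n)$. Split $Z$ according to the size of its coordinates:

$$Z^{(0)}_l=Z_l\mathbf 1\{|Z_l|>4t_0\},\qquad Z_l^{(i)}=Z_l\mathbf 1\{4t_i<|Z_l|\le8t_i\}\quad(i\ge1).$$

Then

$$\langle Z,y_0\rangle=\sum_{i\ge0}\langle Z^{(i)},y_i\rangle+\sum_{i\ge1}\langle Z^{(i)},y_0-y_i\rangle .$$

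Each coordinate $l$ belongs to at most one layer $i$. Its contribution to the second sum is at most $8t_0|(h-y_0)_l|+8t_i|(h-y_i)_l|$ in absolute value. By (24) and (25), that sum is bounded by $C\mathcal E$ uniformly over $H$.

For the first sum, let $x_i=\sqrt n\,t_i$, and let $v_i$ be the variance of a coordinate of $Z^{(i)}$. Gaussian tail bounds give

$$nv_0\le Ce^{-4x_0^2},\qquad nv_i\le Cx_i^2e^{-4x_i^2}\quad(i\ge1).$$

In increasing order, the eigenvalues of $\tilde A$ are at least $g_1,g_1,g_2,\dots,g_{p-1}$. If $g_j\le G_i$, then $\lambda_{j+1}\ge1/2$, and the $j$th summand in (22) is at least $e^{-2x_i^2}/(2ng_j)$. Hence

$$\operatorname{tr}(\Pi_i\tilde A^{-1})\le2\sum_{j:g_j\le G_i}g_j^{-1}\le8n\mathcal Ee^{2x_i^2}.$$

By (T5) and the Cauchy–Schwarz inequality,

$$\mathbb E\sup_H|\langle Z^{(i)},y_i\rangle|\le2\,\mathbb E\sup_H|\langle Z^{(i)},\Pi_ih\rangle|\le2\sqrt{\mathcal Ev_i\operatorname{tr}(\Pi_i\tilde A^{-1})}.$$

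The sum over $i$ is at most $C\mathcal E(1+\sum_{i\ge1}x_ie^{-x_i^2})$. This is at most $C\mathcal E$, because $x_{i+1}=x_i/2$. ∎

### A.4 Proofs of Corollary 2.3 and Proposition 2.4

**Proof of Corollary 2.3.** Constants here may depend on $L$. Part 1 follows from the two theorems and $\Delta\le L\Psi$.

For the other parts, put

$$\gamma_j=g_j/g,\qquad\epsilon_m^2=R\big(a_m\log(m+1)\big)^{1-q/2},\qquad\varrho_m=\min\{1,\epsilon_m\}.$$

Note that $\gamma_ja_j\le a_1$. We claim that

$$k_*:=(R/\varrho_m^q)^{2/(2-q)}\le(m+1)^{1/3}\quad\Longrightarrow\quad\Psi\ge\frac{\varrho_m^2}{108},\quad\Delta_-\ge\frac{\gamma_m\varrho_m^2}{54}.\tag{26}$$

Take $k=\lfloor((R-2)/\varrho_m^q)^{2/(2-q)}\rfloor$. Then $1\le k<m$, $k\ge k_*/18$ and $\log(1+m/k^2)\ge\frac13\log(m+1)$. Since $k_*a_m\log(m+1)\ge\varrho_m^2$, the triple $(k,m,\varrho_m/\sqrt{54})$ is admissible. This proves (26).

*Part 3.* Evaluate the two infima at $\nu=\epsilon^2/R$ and $\nu=\gamma_{p-1}\epsilon^2/R$. Since $a_{p-1}\le\epsilon^2$, we get

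$$\Psi\le2\epsilon^2+La_1,\qquad\Delta\le2\gamma_{p-1}\epsilon^2+La_1.\tag{27}$$

The matching lower bound follows from $\Psi\ge\min\{1,a_1\}/2$ and (26) with $m=p-1$.

*Part 2.* We may assume that $g\le1/2$ and $\Psi\le1/4$, so (5) holds. Let $m_0=(R^2n)^3$. The hypothesis implies $R\le Ln$, and hence $\log m_0\le C\log n$. Split $\gamma$ into $\gamma'$, supported on $j\le m_0$, and $\gamma''$, supported on $j>m_0$. Then $\Delta\le\Phi(\gamma')+\Phi(\gamma'')$.

Let $\Phi_0$ be the value of $\Phi$ at the weights $g_j^2\mathbf 1\{j\le m_0\}$. Each of its summands is at most $n^{-1}\exp(-n\nu^{2/(2-q)})$, so

$$\Phi_0\le R(\log m_0/n)^{1-q/2}+1/n\le Cg^2 .$$

For $x>0$ we have $g_j\le\max\{x,g_j^2/x\}$. By Lemma 3.1(1), $g\Phi(\gamma')\le x\Psi+\Phi_0/x$. Taking $x=g/\sqrt\Psi$ gives $\Phi(\gamma')\le C\sqrt\Psi$.

If $\gamma''\ne0$, let $m>m_0$ maximize $\gamma_m\epsilon_m^2$. At $\nu=2\gamma_m\epsilon_m^2/R$, the $j$th summand of $\Phi(\gamma'')$ is at most $a_1/j^2$. Therefore

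$$\Phi(\gamma'')\le2\gamma_m\epsilon_m^2+a_1 .$$

If $\epsilon_m^2\le1/n$, this is at most $C\Psi$ by (5). Otherwise $k_*\le R^2n$, and (26) gives $\min\{1,\gamma_m\epsilon_m^2\}\le54\Delta_-$. In all cases, $\min\{1,\Delta^2\}\le C(\Psi+\Delta_-^2)$, so the two theorems match. ∎

**Proof of Proposition 2.4.** As in Section 3.2, we work with $n$ centered observations. Let $s=R-1$, and let $b$ equal $s^{-1/2}$ on coordinates $2,\dots,R$ and zero elsewhere. For a small constant $\eta$, put $\phi^2=\eta\ell/(ng)$ and

$$\theta=e_1\cos\phi+b\sin\phi,\qquad v=-e_1\sin\phi+b\cos\phi .$$

Take Gaussian data with $\Sigma=\frac12I+\frac12\theta\theta^T+(\frac12-g)vv^T$. We may assume that $g\ell\ge\eta^{-2}$, $\log p\ge\eta^{-2}$ and $\phi\le1/2$. The constants below do not depend on $\eta$.

By (27), $\mathcal E\le C\ell/n$. Section 3.2.1 then shows that $\hat u^TA\hat u\le\delta:=C\ell/n$ with probability at least $0.9$.

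Let $T=\{h\in H_\delta:\|h\|\le\eta\sin\phi\}$. For $h\in T$, the vector $\theta+h$ vanishes on at most $\eta^2s$ of the first $R$ coordinates. It therefore has at most $\eta^2s$ nonzero coordinates elsewhere. The component of $h$ orthogonal to $\theta$ and $v$ has squared norm at most $2\delta$. Hence

$$w(T)\le Cn^{-1/2}\Big(\phi+\sqrt{\delta(R+\eta^2\ell)}\Big)\le C\eta\ell/n .$$

By Lemma 3.3, with probability at least $0.9$, we have $S_{11}\in[1/2,2]$ and

$$\sup_{h\in T}\|\theta+h\|_S\le\|\theta\|_S+\frac{C\eta\ell}n\le\|e_1\|_S+\frac{C'\eta\ell}n.\tag{28}$$

The last inequality uses $1-\|e_1\|_\Sigma\le g\phi^2$ and $|F(e_1)-F(\theta)|\le C\phi/\sqrt n$.

Given the first coordinate of the observations, the entries $S_{1l}$ with $l>R$ are independent $N(0,S_{11}/(2n))$ variables. The number that exceed $\sqrt{\log p}$ standard deviations is binomial with mean at least $c\sqrt{p/\log p}$. For large $p$, it exceeds $s\le p^{1/3}$ with probability at least $0.9$.

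On these events, some $s$-sparse unit vector $x\perp e_1$ satisfies $x^TSe_1\ge r:=c\sqrt{\ell/n}$. The vector $u=(e_1+rx/2)/\sqrt{1+r^2/4}$ lies in $\Theta$, and

$$u^TSu\ge\frac{S_{11}+r^2}{1+r^2/4}\ge S_{11}+\frac{r^2}4 .$$

Thus $\|u\|_S\ge\|e_1\|_S+c\ell/n$. For small $\eta$, (28) excludes $\hat u\in\pm(\theta+T)$. With probability at least $0.7$, the loss is therefore at least $\eta^2\sin^2\phi\ge\eta^3\ell/(2ng)$. ∎
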